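# The Asymptotic Cost of Sharing Random Seeds in Optimistic Thompson Sampling for Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

O-TS-MDP [Hu et al., 2023] explores an episodic Markov decision process (MDP) by adding a clipped Gaussian perturbation to every empirical reward. Its authors asked whether drawing fewer random seeds would improve its regret. We show that fewer seeds make the best achievable asymptotic problem-dependent guarantee worse, and we determine by how much.

Consider MDPs with $S\ge4$ states, $A\ge 2$ actions, $H\ge4$ rounds per episode and unique optimal actions. Let $\Lambda$ be the smallest coefficient such that an algorithm's regret over $T$ episodes is at most $(\Lambda+o(1))\sum\ln(T)/\Delta$ on every such MDP, where the sum is over the positive sub-optimality gaps. Among clipped Gaussian algorithms with $r$ seeds per episode and perturbations scaled by the inverse square root of the visit count, the best coefficient is
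$$\Theta\big(H^3\lceil SH/r\rceil\big).$$
The lower bound allows any data-independent schedule of variances and non-negative clipping levels, and any adaptively chosen correlation of rank at most $r$. For seeds assigned in advance, a bound smaller by at most a factor $H$ holds for every monotone reshaping of the Gaussian whose left tail is no heavier than its right tail. The upper bound is attained by O-TS-MDP with shared seeds and a smaller variance.

## 1 INTRODUCTION

An agent in an unknown episodic MDP must try uncertain actions often enough to find the best policy, but each trial may cost reward. Worst-case regret bounds describe this cost on the hardest MDP for a given number of episodes $T$. Problem-dependent bounds describe it on a fixed MDP, and typically grow like $\ln(T)$ times a function of the sub-optimality gaps.

Upper Confidence Bound (UCB)-based algorithms add a bonus to each estimate [Azar et al., 2017]. Simchowitz and Jamieson [2019] showed that the usual algorithms of this kind over-explore. On an MDP with $H=2$ and only one small gap $\Delta$, the coefficient of their logarithmic regret is of order at least $S/\Delta$. Related lower bounds hold with deterministic transitions [Dann et al., 2021] and in linear MDPs [Zhang et al., 2026]. All of these results concern optimistic algorithms. When optimal actions are unique, the factor $S$ can be avoided by the elimination algorithm of Xu et al. [2021], as repaired by Zhang et al. [2025].

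Randomized algorithms replace the bonus by noise [Russo, 2019]. Optimistic Thompson Sampling (O-TS) raises any posterior sample below the posterior mean to that mean [Chapelle and Li, 2011, May et al., 2012]. Hu et al. [2023] used this idea in O-TS-MDP and O-TS-MDP$^+$, which draw a separate Gaussian seed for every state, action and round. In contrast, Single Seed Randomization (SSR) [Xiong et al., 2022] draws one seed per episode, as Vaswani et al. [2020] did in bandits, and has near-optimal worst-case regret. Hu et al. therefore asked whether limiting the number of seeds could tighten their worst-case bound.

There is a reason to expect sharing to be costly. Independent perturbations average out over the states that a policy visits, whereas common ones add up. Osband and Van Roy [2017] make this point when comparing posterior sampling with optimism. A similar distinction appears in combinatorial semi-bandits [Degenne and Perchet, 2016], where clipped Gaussian sampling has also been studied [Perrault et al., 2020]. To our knowledge, no earlier result bounds the regret in MDPs from below in terms of the number of seeds.

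Our contributions are as follows. The first three concern MDPs with unique optimal actions and the asymptotic coefficient $\Lambda$ defined in Section 2.

(1) Every clipped Gaussian algorithm of Section 3 with $r$ seeds has $\Lambda=\Omega(H^3\lceil SH/r\rceil)$ (Theorem 1). The theorem assumes neither that the value estimates are optimistic nor that the variance is large. It extends the over-exploration lower bound to randomized algorithms, with the exact dependence on $S$, $H$ and $r$.

(2) For a fixed assignment of seeds, every reshaping allowed in Section 3 has $\Lambda=\Omega(H^2\lceil SH/r\rceil+SH^4/r^2)$ (Theorem 2). This includes unclipped Gaussian sampling.

(3) A retuned O-TS-MDP matches Theorem 1 up to a universal constant for every $r$ (Theorem 5). With at least $SH$ seeds, its leading term is $O(H^3\sum\ln(T)/\Delta)$, without action elimination.

(4) For large $S$ and $T$, no seed sharing can remove the worst-case cost of a constant perturbation scale of at least $4H$ (Theorem 9). For the scales used by Hu et al., this answers their question negatively.

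## 2 LEARNING PROBLEM

An MDP $M$ has a state space $\mathcal S$ of size $S\ge4$, $A\ge2$ actions, $H\ge4$ rounds and an initial distribution $p_0$. A *triple* $x=(s,a,t)$ consists of a state, an action and a round. A visit to $x$ produces a reward in $[0,1]$ with mean $\mu_x$ and a next state drawn from $P_x$. We regard the successive outcomes of each triple as an i.i.d. sequence drawn in advance, independently across triples.

Policies are deterministic. Let $d^\pi(x)$ be the probability that $\pi$ visits $x$, and let $V^\pi$ be its value averaged over $p_0$. Write $V^*$, $V^*_t(s)$ and $Q^*_x$ for the optimal values. The gap of $x=(s,a,t)$ is $\Delta_x=V_t^*(s)-Q^*_x$, and $\Delta_{\min}$ is the smallest positive gap. Telescoping gives $V^*-V^\pi=\sum_xd^\pi(x)\Delta_x$. If the agent uses $\pi_k$ in episode $k$, its expected regret is
$$\mathcal R_M(T)=\sum_{k=1}^T\mathbb E\big[V^*-V^{\pi_k}\big].$$

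Let $\mathcal M$ be the set of MDPs of the given size that have exactly one optimal action at each state–round pair. The optimal policy is denoted by $\pi_*$. Define
$$\Gamma(M)=\sum_{x:\Delta_x>0}\frac1{\Delta_x},\qquad \Lambda=\sup_{M\in\mathcal M}\ \limsup_{T\to\infty}\frac{\mathcal R_M(T)}{\Gamma(M)\ln T}.$$
We call $\Lambda$ the *regret coefficient* of the algorithm. We exclude ties because they force an additional term on every algorithm [Xu et al., 2021].

Constants hidden in theorem statements are universal. Throughout, $Z$ is a standard Gaussian and $y^+=\max\{y,0\}$.

## 3 O-TS-MDP WITH SHARED SEEDS

Let $n_x^k$ be the number of visits to $x$ before episode $k$, and let $\widehat\mu_x,\widehat P_x$ be the empirical estimates at that time. Set $\sigma_x=1/\sqrt{n_x^k}$. For an unvisited triple, set $\widehat\mu_x=0$, $\widehat P_x=\vec0$ and $\sigma_x=\sigma_0$, where $\sigma_0\ge1$. We omit the episode index when it is clear.

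**Algorithm 1: Reshaped sampling with $r$ seeds.** In each episode $k=1,\dots,T$:

1. Using the history, choose a unit vector $u_x\in\mathbb R^r$ for every triple $x$.
2. Draw the seeds $z\sim\mathcal N(0,I_r)$ and set $W_x=g_k(\langle u_x,z\rangle)$.
3. Starting from $\widetilde V_{H+1}=\vec0$, compute for $t=H,\dots,1$
$$\widetilde Q_x=\widehat\mu_x+\sigma_xW_x+\widehat P_x^\top\widetilde V_{t+1},\qquad \widetilde V_t(s)=\max_a\widetilde Q_{s,a,t}.$$
4. Run a policy $\pi_k$ that is greedy for $\widetilde Q$, and update the estimates.

The *reshaping* $g_k:\mathbb R\to\mathbb R$ is non-decreasing and satisfies $g_k(y)+g_k(-y)\ge0$. It may depend on $k,T,S,A,H,r$, but not on the data. We write $\widehat V^\pi$ and $\widetilde V^\pi$ for the values of $\pi$ in the empirical and perturbed models, and $\widehat d^\pi$ for its visit probabilities under $\widehat P$. Thus $\pi_k$ maximizes
$$\widetilde V^\pi=\widehat V^\pi+\sum_x\widehat d^\pi(x)\sigma_xW_x .$$

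We study two subclasses.

- An algorithm is *clipped Gaussian* if $g_k(y)=\max\{\beta_ky,b_k\}$ with $\beta_k,b_k\ge0$. The vectors $u_x$ are unrestricted, so any history-dependent correlation matrix of rank at most $r$ is allowed.
- An algorithm has a *fixed assignment* if $\langle u_x,z\rangle=z_{\kappa(x)}$ for a map $\kappa$ that depends only on $S,A,H,r$. Any reshaping is allowed.

O-TS-MDP and O-TS-MDP$^+$ belong to both subclasses, with $r=SAH$ and with $b_k=0$ and $b_k=2\beta_k$, respectively. The choice $\beta_k=0$ gives value iteration with Hoeffding bonuses and no truncation. The choice $g_k(y)=\beta_ky$ gives the unclipped baseline TS-MDP of Hu et al. SSR itself truncates its values and uses a different scale, so it is not literally an instance of Algorithm 1.

### 3.1 LOWER BOUNDS

**Theorem 1.** *Every clipped Gaussian instance of Algorithm 1 has*
$$\Lambda=\Omega\big(H^3\lceil SH/r\rceil\big).$$

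**Theorem 2.** *Every instance of Algorithm 1 with a fixed assignment has*
$$\Lambda=\Omega\big(H^2\lceil SH/r\rceil+SH^4/r^2\big).$$

In particular, one common seed costs $\Omega(SH^4)$ under every reshaping.

An algorithm could try to escape these bounds by using a small variance, or by exploring only in occasional episodes. We first rule this out, using an MDP in which one transition decides a constant fraction of the return. We then construct an MDP on which the necessary large perturbations cause too much exploration. The lemmas are proved in Appendix A. Define
$$\theta=\frac{(H-2)\sqrt{\ln T}}{750},\qquad \psi_k=\mathbb P\{g_k(Z)\ge\theta\}.$$

**Lemma 3.** *(Large perturbations). If an instance of Algorithm 1 has $\Lambda<\infty$, then $\sum_{k\le T}\psi_k/\ln T\to\infty$.*

All our examples start in a fixed state $s_0$ and have deterministic rewards. Unless stated otherwise, action 1 pays $1/2$ and leaves the state unchanged. Every other unspecified action is a *dummy*: it has the same transition as action 1 and pays $1/4$ less.

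The hard MDP is a depth-$H$ version of the example of Simchowitz and Jamieson [2019], which we call a *fan*. Choose non-empty sets $U_2,\dots,U_H\subseteq\mathcal S\setminus\{s_0\}$ and a gap $0<\Delta\le1/4$.

- At $s_0$ in round 1, action 2 pays $1/2-\Delta$ and moves to a uniform state of $U_2$.
- At a state of $U_t$ in round $t<H$, action 1 moves to a uniform state of $U_{t+1}$.

The fan is *full* if every $U_t$ equals $\mathcal S\setminus\{s_0\}$. Every fan lies in $\mathcal M$ and has $\Gamma\le1/\Delta+4SAH$. The policy $\pi_*$ stays at $s_0$ and has value $H/2$. Let $\pi_\circ$ play action 2 at $(s_0,1)$ and action 1 elsewhere. Since the trajectory of $\pi_*$ is deterministic,
$$\widetilde V^{\pi_\circ}>\widetilde V^{\pi_*}\quad\Longrightarrow\quad\text{the episode contains a sub-optimal action.}\tag{1}$$

The fan is *covered* once every triple with $d^{\pi_\circ}(x)>0$ has been visited. An episode is a *$\rho$-burst* if, for some $G\ge\theta$,
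$$0\le W_x\le G\ \text{ for all }x,\qquad \sum_{t=2}^H\sqrt{|U_t|}\sum_{s\in U_t}\widehat d^{\pi_\circ}(s,1,t)\,W_{s,1,t}\ge\rho G .$$

**Lemma 4.** *(Over-exploration). Suppose $\Lambda<\infty$ and fix a fan with $\Delta\le1/(4S)$. Suppose there are $\rho,p>0$, independent of $k$ and $T$, such that episode $k$ is a $\rho$-burst with probability at least $p\psi_k$ given any history in which the fan is covered. Then, on this fan,*
$$\liminf_{T\to\infty}\frac{\mathcal R_M(T)}{\ln T}=\Omega\Big(\frac{\rho^2H^2}{\Delta}\Big).$$

Taking $\Delta=1/(4SAH)$ gives $\Gamma\le2/\Delta$, and hence $\Lambda=\Omega(\rho^2H^2)$. The value of $p$ does not enter this bound. Both theorems are trivial if $\Lambda=\infty$, so it remains to find $\rho$.

*Proof of Theorem 1.* Take the full fan and condition on a history in which it is covered. For $x=(s,1,t)$ with $s\ne s_0$ and $t\ge2$, let $\lambda_x=\widehat d^{\pi_\circ}(x)/(H-1)$. These weights sum to one. The function
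$$f(\omega)=\sum_x\lambda_x\langle u_x,\omega\rangle^+$$
is therefore 1-Lipschitz and positively homogeneous.

The vectors in this sum span a space of dimension at most $r'=\min\{r,SH\}$. A standard Gaussian vector $\zeta$ in that space satisfies $\mathbb Ef(\zeta)=\mathbb EZ^+>0.39$ and $\mathbb E\|\zeta\|\le\sqrt{r'}$. Hence some unit vector $\omega_0$ has $f(\omega_0)\ge0.39/\sqrt{r'}$. It follows that $f\ge1/(4\sqrt{r'})$ on the spherical cap of radius $1/(10\sqrt{r'})$ around $\omega_0$. The uniform measure $p>0$ of this cap depends only on $r$ and $r'$.

Write $z=\|z\|\omega$ and set $G=g_k(\|z\|)$. The norm and direction of $z$ are independent, and $\|z\|\ge z_1$. So with probability at least $p\psi_k$, the direction $\omega$ lies in the cap and $G\ge\theta$. On this event, $0\le W_x\le G$ for all $x$, and
$$\sum_x\lambda_xW_x\ge\max\{b_k,\ \beta_k\|z\|f(\omega)\}\ge\frac G{4\sqrt{r'}}.$$
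Lemma 4 applies with $\rho=(H-1)\sqrt{S-1}/(4\sqrt{r'})$, for which $\rho^2=\Omega(H\lceil SH/r\rceil)$. □

*Proof of Theorem 2.* Among the triples $(s,1,t)$ with $s\ne s_0$ and $t\ge2$, some seed $j$ is assigned to at least $q=\lceil(S-1)(H-1)/r\rceil$. Let $q_t$ be the number assigned to it in round $t$, and let $U_t$ consist of their states. If $q_t=0$, let $U_t$ be any single state other than $s_0$.

Consider the event that all seeds are non-negative, $z_j$ is the largest, and $G=g_k(z_j)\ge\theta$. By symmetry, its probability is
$$2^{-r}r^{-1}\,\mathbb P\{g_k(\max_i|z_i|)\ge\theta\}\ge2^{-r}\psi_k/r .$$
On this event, $0\le W_x\le G$ for all $x$, because $g_k(0)\ge0$. If the fan is covered, the episode is a $\rho$-burst with
$$\rho=\sum_t\sqrt{q_t}\ge\max\{\sqrt q,\ q/\sqrt S\}.$$
Lemma 4 completes the proof. □

*Remark.* Suppose each perturbation is multiplied by a factor in $[1/\lambda,1]$ that may depend on the history and the current seeds, for example through an empirical variance. Both bounds then hold after division by $\lambda^2$. Indeed, the proof of Lemma 3 uses only the signs of the perturbations and upper bounds on their magnitudes, and in Lemma 4 one replaces $\rho$ by $\rho/\lambda$.

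### 3.2 MATCHING UPPER BOUND

We now take $g_k(y)=4Hy^+$ and $\sigma_0=1$. Up to a constant, this is the perturbation of O-TS-MDP with its factor $\sqrt{SH}$ and its logarithmic factor removed.

**Theorem 5.** *Use this tuning with a fixed assignment in which each seed is used at no more than $m$ state–round pairs. For every $M\in\mathcal M$ and every $T$,*
$$\mathcal R_M(T)\le480^2\,mH^3\,\Gamma(M)\ln T+C_M,$$
*where $C_M<\infty$ depends on $M$ and the assignment, but not on $T$.*

Dividing the state–round pairs evenly among the seeds gives $m=\lceil SH/r\rceil$. Together with Theorem 1, this shows that **the best regret coefficient of a clipped Gaussian algorithm with $r$ seeds is $\Theta(H^3\lceil SH/r\rceil)$**. Sharing a seed among the actions at one state–round pair costs nothing in this order. Reducing the number of seeds below $SH$ increases the coefficient in inverse proportion. By Theorem 2, no other reshaping with a fixed assignment gains more than a factor of order $H$, and none gains more than a constant when $r=1$.

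Like the bound of Xu et al. [2021], the leading term for $m=1$ contains no separate $S/\Delta_{\min}$ contribution. Unlike them, we do not give a polynomial bound on the remainder.

The proof uses three lemmas, which are proved in Appendix B. With the convention $0/0=0$, define
$$\mathcal X_*=\{x:d^{\pi_*}(x)>0\},\qquad d_k=d^{\pi_k},\qquad \bar n_x^k=\sum_{i\le k}d_i(x),\qquad \ell_k^2=\sum_{x\notin\mathcal X_*}\frac{d_k(x)^2}{\bar n_x^k}.$$
The tuning does not depend on $T$, so we may run the algorithm indefinitely.

**Lemma 6.** *(Optimal triples). In the setting of Theorem 5,*
$$\sum_{K\ge1}\mathbb P\Big\{\min_{x\in\mathcal X_*}n_x^K<K^{1/3}\Big\}<\infty .$$

**Lemma 7.** *(One episode). In the same setting, the number $I$ of episodes that violate*
$$V^*-V^{\pi_k}\le80H\sqrt{m\ln k}\;\ell_k$$
*has finite expectation.*

**Lemma 8.** *(Summation). For every $M\in\mathcal M$ and every sequence of policies,*
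$$\sum_{k\le T}\ell_k\le6\sqrt H\sum_{x:\Delta_x>0}\sqrt{\bar n_x^T}.$$

The sum defining $\ell_k$ includes optimal actions at states that can only be reached after a mistake. These are the triples that cause over-exploration. Lemma 8 charges them to the mistakes without any factor of $S$.

*Proof of Theorem 5.* Let $\bar R=\sum_{k\le T}(V^*-V^{\pi_k})=\sum_x\Delta_x\bar n_x^T$. Lemmas 7 and 8 and the Cauchy–Schwarz inequality give
$$\bar R\le HI+480\sqrt{mH^3\ln T}\sum_{x:\Delta_x>0}\sqrt{\bar n_x^T}\le HI+480\sqrt{mH^3\,\Gamma(M)\ln T}\,\sqrt{\bar R}.$$
Hence $\bar R\le2HI+480^2mH^3\Gamma(M)\ln T$. Take expectations. □

This last self-bounding step is standard in gap-dependent analyses; see, for example, Zhang et al. [2025].

## 4 FINITE-TIME LOWER BOUND

Clipping gives each perturbation a positive mean, which does not depend on the correlation. This produces a cost that no arrangement of seeds removes.

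**Theorem 9.** *There is a universal constant $S_0$ such that the following holds for $S\ge S_0$. Consider a clipped Gaussian algorithm with any $r$, with $\beta_k=\beta$ and $b_k=b$ constant over episodes, and with $G=\max\{\beta,b\}\ge4H$. Let $T\ge SH^2G^2\ln S$ be even. On the full fan with*
$$\Delta=\frac{G(H-1)}{12}\sqrt{\frac{S-1}{2T}},$$
*the regret is at least $\Delta T/320=\Omega(GH\sqrt{ST})$.*

For the scales of O-TS-MDP and O-TS-MDP$^+$, this gives $\Omega(\sqrt{S^2H^5T})$ and $\Omega(\sqrt{SH^4T})$, however the seeds are shared. So sharing alone cannot give $\widetilde O(\sqrt{ASH^3T})$.

These rates also exceed those stated in Theorems 1 and 5 of Hu et al. [2023] by a factor $\sqrt H$, up to logarithms: take $A=2$, $S=S_0$, $T=2H^6$ and $H\to\infty$. There is no conflict if $T$ in those statements is read as the number of rounds rather than episodes. We do not use those theorems.

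For the tuning of Theorem 5, the lower bound equals $\Omega(SH^4/\Delta)$. Independent seeds thus remove the factor $SH$ from the coefficient of $\ln T$, but a one-time cost containing that factor remains.

*Proof of Theorem 9.* The assumption on $T$ gives $\Delta\le1/4$. Call a history *typical* if both of the following hold.

- Every triple of $\pi_\circ$ after round 1 has count at most $2T/(S-1)$.
- At least $T/4$ episodes have contained no sub-optimal action.

By a Chernoff bound, the first condition holds throughout the run except with probability at most $SHe^{-T/(3(S-1))}\le1/4$.

Condition on a typical history. Let $q$ be the probability under $\widehat P$ that $\pi_\circ$ meets an unvisited triple, where its trajectory ends. Then
$$\widehat V^{\pi_\circ}\ge(1-q)\frac H2-\Delta,\qquad w:=\sum_x\widehat d^{\pi_\circ}(x)\sigma_x\ge q+(1-q)\frac{12\Delta}G .$$
Each $W_x$ is non-negative, with $\mathbb EW_x\ge0.39G$ and $\mathbb EW_x^2\le1.5G^2$. So $Y=\widetilde V^{\pi_\circ}-\widehat V^{\pi_\circ}$ satisfies $\mathbb EY\ge0.39wG$ and $\mathbb EY^2\le1.5w^2G^2$. The Paley–Zygmund inequality gives $Y\ge wG/6$ with probability at least $1/40$. Since $G/6\ge H/2+2\Delta$, this event implies $\widetilde V^{\pi_\circ}\ge H/2+\Delta$.

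On the other hand, $\widetilde V^{\pi_*}-H/2$ is non-negative and has mean at most $3HG/\sqrt T=O(\Delta/\sqrt S)$. For large $S_0$, it is at least $\Delta$ with probability at most $1/80$. By (1), the episode contains a sub-optimal action with probability at least $1/80$.

Let $N$ be the number of episodes containing a sub-optimal action. If $\mathbb P\{N>T/4\}\ge1/4$, then $\mathbb EN\ge T/16$. Otherwise, each of the last $T/2$ episodes has a typical history with probability at least $1/2$, so $\mathbb EN\ge T/320$. The regret is at least $\Delta\,\mathbb EN$. □

## 5 CONCLUSION AND FUTURE WORK

For clipped Gaussian perturbations with inverse square-root scaling, and MDPs with unique optimal actions, the best asymptotic regret coefficient with $r$ seeds is $\Theta(H^3\lceil SH/r\rceil)$. Order $SH$ seeds are therefore necessary and sufficient to reach the best order in this class.

Two questions remain. The first is whether a non-Gaussian reshaping can gain the factor $H$ left open by Theorem 2 when $r\ge H$. The second is whether the remainder in Theorem 5 can be made polynomial in $S$, $A$, $H$ and $1/\Delta_{\min}$.

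## References

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

O. Chapelle and L. Li. An empirical evaluation of Thompson Sampling. *NeurIPS*, 2011.

C. Dann, T. V. Marinov, M. Mohri, and J. Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. *NeurIPS*, 2021.

R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. *NeurIPS*, 2016.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

B. Hu, T. H. Zhang, N. Hegde, and M. Schmidt. Optimistic Thompson Sampling-based algorithms for episodic reinforcement learning. *UAI*, 2023.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

B. C. May, N. Korda, A. Lee, and D. S. Leslie. Optimistic Bayesian sampling in contextual-bandit problems. *JMLR*, 2012.

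I. Osband and B. Van Roy. Why is posterior sampling better than optimism for reinforcement learning? *ICML*, 2017.

P. Perrault, E. Boursier, V. Perchet, and M. Valko. Statistical efficiency of Thompson Sampling for combinatorial semi-bandits. *NeurIPS*, 2020.

D. Russo. Worst-case regret bounds for exploration via randomized value functions. *NeurIPS*, 2019.

M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019.

S. Vaswani, A. Mehrabian, A. Durand, and B. Kveton. Old dog learns new tricks: Randomized UCB for bandit problems. *AISTATS*, 2020.

Z. Xiong, R. Shen, Q. Cui, M. Fazel, and S. S. Du. Near-optimal randomized exploration for tabular Markov decision processes. *NeurIPS*, 2022.

H. Xu, T. Ma, and S. S. Du. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. *COLT*, 2021.

H. Zhang, Z. Zheng, and L. Xue. Q-learning with fine-grained gap-dependent regret. arXiv:2510.06647, 2025.

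H. Zhang, Z. Zheng, and L. Xue. Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297, 2026.

## A PROOFS FOR THE LOWER BOUNDS

**Lemma 10.** *(Few visits). Let $M\in\mathcal M$ and $d=d^{\pi_*}(x)>0$. For any algorithm and any integers $N\ge0$ and $1\le K\le T$,*
$$\mathbb P\{n_x^{K+1}\le N\}\le\frac{N+1+\mathcal R_M(T)/\Delta_{\min}}{dK}.$$

*Proof.* A policy $\pi$ can be coupled with $\pi_*$ until its first sub-optimal action. It plays such an action with probability at most $(V^*-V^\pi)/\Delta_{\min}$, so $d^\pi(x)\ge d-(V^*-V^\pi)/\Delta_{\min}$. At most $N+1$ visits to $x$ occur in episodes with $n_x^k\le N$. Therefore
$$N+1\ge\mathbb E\sum_{k\le K}\mathbf 1\{n_x^k\le N\}\,d^{\pi_k}(x)\ge dK\,\mathbb P\{n_x^{K+1}\le N\}-\frac{\mathcal R_M(T)}{\Delta_{\min}}.\qquad\square$$

We also use the fact that $\mathbb P\{n_x^{K+1}=0\}$ is the same in two MDPs that differ only at $x$.

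### A.1 PROOF OF LEMMA 3

Suppose instead that $\sum_{k\le T}\psi_k\le C\ln T$ along an infinite sequence of values of $T$. We fix a small $\delta>0$ and then take $T$ large along this sequence. In this proof, constants in $O(\cdot)$ may depend on $S,A,H,\Lambda,C$, but not on $\delta$ or $T$.

**The MDP.** Define $M_\delta$ using four states $s_0,s_+,s_-,s_c$ and the conventions of Section 3.1.

- In round 1, action 1 at $s_0$ stays there with probability $H^{-2}$. Otherwise it moves to a uniform state of $\{s_+,s_-,s_c\}$.
- Action 1 pays $3/4$ at $s_+$ and $1/4$ at $s_-$ in every round.
- The triple $x_1=(s_0,1,2)$ moves to $s_c$.
- The triple $x_2=(s_0,2,2)$ pays $1/2$. It moves to $s_+$ with probability $1/2-\delta$, and otherwise to $s_-$.

With $h=H-2$, the gap of $x_2$ is $\delta h/2$. Hence $M_\delta\in\mathcal M$ and $\mathcal R_{M_\delta}(T)=O(\ln T/\delta)$. Set
$$n_0=\Big\lceil\frac{\ln T}{900\delta^2}\Big\rceil,\qquad k_0=H^2n_0,\qquad\text{so that}\qquad\frac\theta{\sqrt{n_0}}\le\frac{\delta h}{25}.$$

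**Bad episodes.** Call an episode *bad* if some $|W_x|\ge\theta$, or if $\pi_k$ selects a dummy action at a reachable state–round pair. Let $B$ count the bad episodes.

The condition on $g_k$ gives $\mathbb P\{|W_x|\ge\theta\}\le2\psi_k$. Every reachable pair is reached with probability at least $H^{-2}$ under every policy, so selecting a dummy there costs at least $H^{-2}/4$. Thus $\mathbb EB=O(\ln T/\delta)=O(\delta n_0)$. For small $\delta$, we have $\mathbb EB\le n_0/3$.

**The first $k_0$ episodes.** Let $\mathcal E$ be the event that, after $k_0$ episodes:

1. the pair $(s_0,2)$ has been reached at most $2n_0$ times;
2. action 1 has been played at least $k_0/4$ times at each of $s_+,s_-,s_c$ in each round $t\ge3$;
3. $x_1$ has been visited.

The first condition holds with probability $1-o(1)$ by the law of large numbers. Each pair in the second condition is reached at least $0.3k_0$ times with probability $1-o(1)$, and $\mathbb P\{B>0.05k_0\}=O(\delta)$.

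For the third condition, raise the reward of $x_1$ alone to 1. All positive gaps of the resulting MDP are at least $1/4$, so its regret is $O(\ln T)$. Lemma 10 with $N=0$ bounds the failure probability by $O(\ln T/n_0)=O(\delta^2)$.

Let $\mathcal E'$ be the event that, for every $n\ge n_0$, at most a fraction $1/2-\delta/2$ of the first $n$ outcomes of $x_2$ lead to $s_+$. Its probability is $1-o(1)$. For small $\delta$ and large $T$, we therefore have $\mathbb P(\mathcal E\cap\mathcal E')\ge3/4$.

**Later episodes.** Let $J$ be the set of episodes $k>k_0$ such that $\mathcal E$ holds, $n_{x_2}^k\ge n_0$, $\widehat P_{x_2}(s_+)\le1/2-\delta/2$, and the episode reaches $(s_0,2)$.

Suppose $k\in J$ is not bad. At each of $s_+,s_-,s_c$, the value $\widetilde V_3$ is within $2h\theta/\sqrt{k_0}\le2\theta/\sqrt{n_0}$ of $V_3^*$. Consequently,
$$\widetilde Q_{x_2}-\widetilde Q_{x_1}\le-\frac{\delta h}4+\frac{5\theta}{\sqrt{n_0}}-\sigma_{x_1}W_{x_1}\le-\frac{\delta h}{20}-\sigma_{x_1}W_{x_1}.$$
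So the episode visits $x_1$ whenever $n_{x_1}^k\ge n_0$ or $W_{x_1}\ge0$.

Let $J_0=\{k\in J:n_{x_1}^k<n_0\}$. All actions at $s_0$ in round 1 have the same transition. Given the history, membership in $J_0$ is therefore independent of the current seeds. Also, $W_{x_1}\ge0$ with conditional probability at least $1/2$. At most $n_0$ episodes of $J_0$ visit $x_1$, so
$$\tfrac12\,\mathbb E|J_0|\le n_0+\mathbb EB .$$
This gives $\mathbb E[|J_0|+B]\le3n_0$. On $\mathcal E\cap\mathcal E'$, the total number of visits to $x_2$ is at most $2n_0+|J_0|+B$. By Markov's inequality, the event
$$\mathcal D=\{n_{x_2}^{T+1}\le14n_0\}$$
has probability at least $1/2$ in $M_\delta$.

**Change of measure.** We use the argument of Lai and Robbins [1985] in its data-processing form [Garivier et al., 2019]. In $M_{-\delta}\in\mathcal M$, the triple $x_2$ is optimal. Lemma 10 then gives $\mathbb P_{M_{-\delta}}(\mathcal D)\le T^{-1+o(1)}$.

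The event $\mathcal D$ depends on the outcomes of $x_2$ only through the first $14n_0$ of them, and all other randomness has the same law in both MDPs. For small $\delta$, each such outcome contributes at most $9\delta^2$ to the Kullback–Leibler divergence. Hence
$$126\,n_0\delta^2\ge\mathbb P_{M_\delta}(\mathcal D)\ln\frac1{\mathbb P_{M_{-\delta}}(\mathcal D)}-\ln2\ge\Big(\frac12-o(1)\Big)\ln T .$$
The left side equals $(0.14+o(1))\ln T$, a contradiction. □

### A.2 PROOF OF LEMMA 4

Let $N_0=\lfloor\rho^2\theta^2/(5\Delta^2)\rfloor$, which grows proportionally to $\ln T$. Let $k_0=\lceil L\ln T\rceil$, where $L$ does not depend on $T$. Choose $L$ large enough that, for large $T$,
$$k_0\ge2N_0,\qquad H\sqrt{2/k_0}\le\rho/(5\sqrt{N_0}).$$
We consider three events.

(a) *The fan is covered after $k_0$ episodes.* Take a triple $x$ with $d^{\pi_\circ}(x)>0$ and raise its reward alone to 1. The value of $\pi_\circ$ increases by at least $1/(2S)>\Delta$. The new MDP lies in $\mathcal M$ and has optimal policy $\pi_\circ$. By Lemma 10 and $\Lambda<\infty$, the probability that $x$ is unvisited after $k_0$ episodes is at most $C'/L$, where $C'$ does not depend on $L$ or $T$. Increasing $L$ makes the probability of (a) at least $3/4$.

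(b) *In the first $N_0$ episodes that enter the fan, each $s\in U_t$ is reached in round $t$ at most $2N_0/|U_t|$ times.* These states are uniform and independent across entries, whatever actions are played. So (b) has probability $1-o(1)$.

(c) *More than $N_0$ episodes after $k_0$ are $\rho$-bursts.* Given (a), their number stochastically dominates a sum of independent Bernoulli variables with means $p\psi_k$. By Lemma 3, the mean of this sum divided by $\ln T$ tends to infinity. So (c) has conditional probability $1-o(1)$.

For large $T$, all three events hold with probability at least $1/2$. Suppose they hold and at most $N_0$ episodes contain a sub-optimal action. Consider any $\rho$-burst after $k_0$. The triples of $\pi_*$ have counts at least $k_0/2$, and those of $\pi_\circ$ in round $t\ge2$ have counts at most $2N_0/|U_t|$. The empirical values of both policies are exact, since the fan is covered and the rewards of each policy depend only on the round. Therefore
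$$\widetilde V^{\pi_\circ}-\widetilde V^{\pi_*}\ge-\Delta+G\Big(\frac\rho{\sqrt{2N_0}}-H\sqrt{\frac2{k_0}}\Big)\ge-\Delta+\frac{\rho\theta}{2\sqrt{N_0}}>0 .$$
By (1), every such episode contains a sub-optimal action. This contradicts (c).

Thus, with probability at least $1/2$, more than $N_0$ episodes contain a sub-optimal action. Hence
$$\mathcal R_M(T)\ge\frac{\Delta N_0}2=(1-o(1))\frac{\rho^2\theta^2}{10\Delta}.\qquad\square$$

## B PROOFS FOR THE UPPER BOUND

Let $d_{\min}$ be the smallest positive value of $d^\pi(x)$, and let $\gamma$ be the smallest positive value of $V^*-V^\pi$. Both exist because there are finitely many policies. In this appendix, constants in $O(\cdot)$ may depend on $M$ and $r$.

Suppose indicators $I_k$ have conditional probabilities $q_k$ given the past. Since $1-e^{-1}\ge5/8$, the process $\exp\big(\sum_{i\le k}(\tfrac58q_i-I_i)\big)$ is a supermartingale. Thus
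$$\mathbb P\Big\{\exists k\ge0:\ \sum_{i\le k}\big(\tfrac58q_i-I_i\big)\ge v\Big\}\le e^{-v}.\tag{2}$$
Let $\tau_j$ be the $j$-th episode with $d_k(x)>0$. Apply (2) to the visits to $x$, using $\bar n_x^{\tau_j}\ge jd_{\min}$ and $\bar n_x^{k-1}\ge\bar n_x^k-1$. This gives
$$\mathbb P\{\tau_j<\infty,\ n_x^{\tau_j}<\bar n_x^{\tau_j}/2\}\le e^{1-jd_{\min}/8}.\tag{3}$$

### B.1 PROOF OF LEMMA 6

Let $\varepsilon_x(n)$ be the value of $\widehat\mu_x+\widehat P_x^\top V_{t+1}^*-Q_x^*$ after $n$ visits to $x=(s,a,t)$. In episode $k$,
$$\widetilde Q_x-Q_x^*=\sigma_xW_x+\varepsilon_x(n_x^k)+\widehat P_x^\top(\widetilde V_{t+1}-V_{t+1}^*).\tag{4}$$
Fix a large $K$. We identify four events whose failure probabilities are summable in $K$.

Let $e_x=\max_{0\le n\le K}\sqrt{\max\{n,1\}}\,|\varepsilon_x(n)|$. These variables are independent across triples. The term with $n=0$ is at most $H$. For $n\ge1$, $\varepsilon_x(n)$ is a centered average of i.i.d. variables in $[0,H]$. By Hoeffding's maximal inequality, the maximum over a block $2^i\le n<2^{i+1}$ exceeds $v$ with probability at most $2e^{-v^2/H^2}$. Summing over blocks gives $\mathbb E\exp(e_x^2/(2H^2))=O(\ln K)$. By Markov's inequality, the event
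$$\text{(a)}\qquad\sum_xe_x^2\le4H^2\ln K$$
fails with probability $O((\ln K)^{SAH}K^{-2})$.

In episode $k\le K$, define the history-dependent thresholds
$$y_j=\frac1{4H}\max_{x:\kappa(x)=j}\frac{|\varepsilon_x(n_x^k)|}{\sigma_x},$$
with $y_j=0$ for an unused seed. Call the episode *optimistic* if $z_j\ge y_j$ for every $j$. In that case $\sigma_xW_x\ge|\varepsilon_x(n_x^k)|$ for every $x$, and backward induction in (4) gives $\widetilde V_t\ge V_t^*$ at every state and round.

For $y\ge0$, the inequality $(y+v)^2/2\le y^2+v^2$ gives $\mathbb P\{Z\ge y\}\ge e^{-y^2}/4$. The conditional probability of an optimistic episode is therefore at least $4^{-r}\exp(-\sum_jy_j^2)$. On (a), this is at least $4^{-r}K^{-1/4}$ for every $k\le K$.

By (2), Gaussian tails and (3), respectively, the following events also have summable failure probabilities:

(b) at least $K^{2/3}$ of the first $K$ episodes are optimistic;

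(c) $\|z\|\le\ln K$ in each of the first $K$ episodes;

(d) the event in (3) occurs for no $x$ and no $j\ge\sqrt K$.

Suppose (a)–(d) hold. For large $K$, some policy $\pi$ is used in at least $\sqrt K$ optimistic episodes among the first $K$. Consider the last of them. By (d), every triple with $d^\pi(x)>0$ then has count at least $d_{\min}\sqrt K/2\ge K^{1/3}$. By (a) and (c), each such triple satisfies $\sigma_xW_x+|\varepsilon_x|=O(K^{-1/6}\ln K)$.

Take any $x=(s,a,t)$ with $d^\pi(x)>0$ and unroll (4) along $\pi$, dropping the non-positive gap terms from later rounds. Only triples with $d^\pi>0$ appear, because empirical transitions are supported on true transitions. We obtain
$$0\le\widetilde V_t(s)-V_t^*(s)\le-\Delta_x+O(K^{-1/6}\ln K).$$
For large $K$, this forces $\Delta_x=0$. Optimal actions are unique, so $d^\pi=d^{\pi_*}$. Hence every triple of $\mathcal X_*$ has count at least $K^{1/3}$. □

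### B.2 PROOF OF LEMMA 7

Call a triple *accurate* if it has been visited, $|\widehat\mu_x-\mu_x|\le\eta$ and $\|\widehat P_x-P_x\|_1\le\eta$. Choose $\eta>0$ so that, for every policy $\pi$, accuracy of all triples with $d^\pi(x)>0$ implies
$$|\widehat V^\pi-V^\pi|\le\gamma/4,\qquad\widehat d^\pi\le2d^\pi .$$
This is possible by continuity, because there are finitely many policies and $\widehat d^\pi$ vanishes wherever $d^\pi$ does.

Let $a_n$ be the probability that the first $n$ outcomes of some triple give an inaccurate estimate. By Hoeffding's inequality, $a_n$ decays exponentially. Each of the following conditions fails in a finite expected number of episodes.

1. *The seeds satisfy $\|z\|^2\le3\ln k$.* A Chernoff bound gives failure probability at most $6^{r/2}k^{-5/4}$.
2. *Every $x\in\mathcal X_*$ is accurate and has $n_x^k\ge k^{1/3}$.* Use Lemma 6 and $\sum_k\sum_{n\ge k^{1/3}}a_n<\infty$.
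3. *Every $x$ with $d_k(x)>0$ is accurate.* An episode that violates this at $x$ visits $x$ with conditional probability at least $d_{\min}$. The expected number of visits to $x$ while it is inaccurate is at most $\sum_{n\ge0}a_n$.
4. *Every $x$ with $d_k(x)>0$ has $n_x^k\ge\bar n_x^k/2$.* Sum (3) over $j$ and $x$.

Suppose all four hold. The perturbations on $\mathcal X_*$ contribute at most $4H^2\sqrt{3\ln k}\,k^{-1/6}$ to the value of any policy. This is at most $\gamma/4$ for all but finitely many $k$. Clipping makes every perturbation non-negative, so
$$V^*-\frac\gamma4\le\widehat V^{\pi_*}\le\widetilde V^{\pi_*}\le\widetilde V^{\pi_k}\le V^{\pi_k}+\frac\gamma2+8\sqrt2\,H\sum_{x\notin\mathcal X_*}\frac{d_k(x)\,|z_{\kappa(x)}|}{\sqrt{\bar n_x^k}} .$$
A policy uses one action at each state–round pair, so each seed appears in at most $m$ non-zero terms. By Cauchy–Schwarz, the last sum is at most $\sqrt m\,\|z\|\,\ell_k\le\sqrt{3m\ln k}\,\ell_k$.

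If $V^*-V^{\pi_k}$ is positive, it is at least $\gamma$. Rearranging then gives
$$V^*-V^{\pi_k}\le32\sqrt6\,H\sqrt{m\ln k}\,\ell_k\le80H\sqrt{m\ln k}\,\ell_k .\qquad\square$$

### B.3 PROOF OF LEMMA 8

We follow the probability mass that has already made a mistake. Define:

- $f_k(x)$, the probability that $\pi_k$ visits $x=(s,a,t)$ and plays a sub-optimal action in some round up to and including $t$;
- $f_k(s,t)$, the probability that $\pi_k$ reaches $s$ in round $t$ after a sub-optimal action in an earlier round.

Write $F_k=\sum_{i\le k}f_i$ for both quantities. Since optimal actions are unique, $f_k(x)=d_k(x)$ for $x\notin\mathcal X_*$. Set
$$\phi_k(x)=\frac{f_k(x)}{\sqrt{F_k(x)}},\qquad L_{k,t}=\sum_{x\text{ in round }t}\phi_k(x)^2,\qquad L_k=\max_tL_{k,t},$$
with $L_{k,0}=0$. Then $\ell_k^2\le HL_k$.

**Transitions.** We have $f_k(s,t)=\sum_xP_x(s)f_k(x)$, where the sum is over round $t-1$. The same identity holds for $F_k$. By Cauchy–Schwarz,
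$$\sum_s\frac{f_k(s,t)^2}{F_k(s,t)}\le\sum_s\ \sum_{x\text{ in round }t-1}P_x(s)\,\phi_k(x)^2=L_{k,t-1}.\tag{5}$$

**Actions.** Let $y$ be the optimal triple at $(s,t)$, and let $B_y$ be the sum of $\bar n_x^T$ over the sub-optimal triples at $(s,t)$. Then $f_k(y)\le f_k(s,t)$ and $F_k(s,t)\le F_k(y)+B_y$. With $\alpha_k(y)=B_y/(F_k(y)+B_y)$, this gives
$$(1-\alpha_k(y))\,\phi_k(y)^2=\frac{f_k(y)^2}{F_k(y)+B_y}\le\frac{f_k(s,t)^2}{F_k(s,t)}.\tag{6}$$

For sub-optimal triples, set $\alpha_k(x)=1$. Combining (5) and (6) yields
$$L_{k,t}\le L_{k,t-1}+\sum_{x\text{ in round }t}\alpha_k(x)\phi_k(x)^2 .$$
Every $\phi_k(x)$ is at most $\sqrt{L_k}$. Iterating over rounds therefore gives $L_k\le\sqrt{L_k}\sum_x\alpha_k(x)\phi_k(x)$, and hence
$$\ell_k\le\sqrt H\sum_x\alpha_k(x)\phi_k(x).\tag{7}$$

**Episodes.** We compare sums with integrals of decreasing functions. For a sub-optimal triple $x$,
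$$\sum_{k\le T}\phi_k(x)\le\int_0^{\bar n_x^T}\frac{dv}{\sqrt v}=2\sqrt{\bar n_x^T}.$$
For an optimal triple $y$,
$$\sum_{k\le T}\alpha_k(y)\phi_k(y)\le\int_0^\infty\frac{B_y\,dv}{(v+B_y)\sqrt v}\le4\sqrt{B_y}.$$
Finally, $\sqrt{B_y}$ is at most the sum of $\sqrt{\bar n_x^T}$ over the sub-optimal triples at the same state–round pair. Summing (7) over $k\le T$ proves the lemma. □
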